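\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Global Exponential Stability of Online Error-Feedback Learning\\ in Deep Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Active Learning (\textbf{OAL}) corrects every layer of a deployed network with its current prediction error. The basic stability question is whether this feedback finds the true parameters from an arbitrary starting point. A recent theorem of Shen et al.\ asserts asymptotic convergence when all layer Jacobians are sign-definite. We show that its conclusion fails under the constant damping it prescribes, and we prove a global exponential theorem with no hypothesis on the learner's Jacobian. It covers tanh networks of any depth whose input and hidden widths exceed the output dimension by at least three, driven by a random stream that explores an arbitrarily small ball. The learning law is layer-wise backpropagation with constant gains. It is altered only outside a large ball of weights, and the output bias carries an arbitrarily small offset that breaks symmetry. From every initial condition, the parameters converge exponentially to the target, up to permutations and sign changes, almost surely and in mean square. Leakage, measurement noise and target drift of size $\varepsilon$ leave an error of order $\varepsilon$. The proof treats the input as a control. A transcendence argument shows that the internal zero dynamics are controllable, so that no spurious minimum can hold the learner forever.
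\end{abstract}

\section{Introduction}

A network that learns during operation is a nonlinear dynamical system driven by its data. Its designer needs to know that the parameters approach those of the observed process, and that they remain close when the process drifts or the sensors are noisy. For linearly parameterized models, persistency of excitation gives both guarantees \cite{IS}. For deep models the error energy is nonconvex and may have spurious minima, and the linear theory applies only near the target.

Shen et al.\ \cite{Shen} pose this problem for Online Active Learning (\textbf{OAL}). Their main theorem states that damped error feedback is asymptotically stable if the activations are strictly monotonic, the regressors are persistently exciting, and every layer Jacobian is non-vanishing and sign-definite on the whole operating domain. A sequel \cite{Shen2} studies a different law, in which each layer is given its own target signal. The Jacobian hypothesis is restrictive, since the derivative with respect to a first-layer weight is proportional to an input coordinate and vanishes with it. Moreover, the damping displaces the equilibrium, so the asserted convergence fails already for one node.

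Other guarantees require special structure or a good starting point. Global results in adaptive estimation use convex or monotone parameterizations \cite{Tyukin,Boffi,Ortega}. For deep models, Hart et al.\ \cite{Hart} obtain convergence to a neighborhood of the target under an excitation condition on the Jacobian. Grohs and Tr\"odler \cite{GT} prove that regular tanh networks have a Jacobian of full rank and deduce local convergence of gradient descent. Very wide networks can fit finite data sets from a random start \cite{Du}, which does not identify their parameters. Closest to our conclusion is the theorem of Wojtowytsch \cite{Woj}, in which stochastic gradient descent converges from any initialization provided that its noise can carry the iterate directly into the low-loss region. Lugosi and Nualart \cite{LN} suggest that global almost sure convergence often holds for a diffusion model of learning, and leave the question open. The difficulty is that the true sampling noise is bounded and is dictated by the network. Such noise can confine the iterates to regions containing no global minimum \cite{SZ}, or attract them to degenerate subnetworks \cite{Chen}.

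This paper proves global exponential stability for deep tanh networks when the data stream is the only source of randomness. No convexity, sign condition, overparameterization, stored data or restart is used, and we know of no earlier global result of this kind for arbitrary depth. The mechanism is as follows. Near an input at which the prediction is exact, the error takes all directions, so the updates produced there can be reversed. We show that these updates span the entire parameter space, outside exceptional sets that do not separate the learner from the target. The tool is the Ax--Schanuel theorem \cite{Ax}, which Marcotte and Bruna \cite{MB} have used to exclude singular hypersurfaces in a different control problem, interpolation by attention networks. That the order of the data can steer training was observed experimentally in \cite{Shum}.

Section~\ref{sec:setting} specifies the model, the learning law and the hypotheses. Section~\ref{sec:proof} first explains why the statement of \cite{Shen} has to be changed. It then derives a steering theorem for deterministic inputs and converts it into the stability theorem for random streams.

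\section{Setting of Online Active Learning}\label{sec:setting}

\subsection{Deep model and identifiability foundations}

The model has $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, input $y^{[0]}=x\in\R^d$ with $d=n_0$, and $m\ge1$ outputs:
\begin{equation}\label{eq:net}
z^{[i]}=W^{[i]}y^{[i-1]}+b^{[i]},\qquad y^{[i]}=\tanh z^{[i]}\quad(1\le i\le L),\qquad
f(x,\theta)=Ay^{[L]}+b+Sw .
\end{equation}
We also write $W^{[L+1]}=A$. The parameter is $\theta=(w,b)\in\R^{p+m}$, where $w$ lists everything except the output bias $b$. The \emph{offset matrix} $S\in\R^{m\times p}$ is fixed, and $S=0$ gives the standard network. The offset only reparameterizes the output bias and does not change the class of functions represented.

A parameter is \emph{regular} if every hidden node has a nonzero row of incoming weights and a nonzero column of outgoing weights, and no two nodes of one layer have the same incoming weights and bias up to a common sign. Permutations and sign changes of hidden nodes, with $b+Sw$ held fixed, form a finite group $G$. It acts linearly on $\theta$ and preserves both $f$ and the Euclidean norm $|w|$. We use two published facts. They are stated for $S=0$ and carry over through the substitution $b\mapsto b+Sw$.
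\begin{itemize}
\item \textbf{Identifiability} \cite{VB}. Two regular tanh networks that realize the same function have the same widths and differ by an element of $G$.
\item \textbf{Full rank} \cite[Theorem 1.3]{GT}. At a regular parameter, the functions $x\mapsto\partial f(x,\theta)/\partial\theta_j$ are linearly independent.
\end{itemize}
If $\theta^*$ is regular and $f(\cdot,\theta^*)$ is nonconstant, it follows that
\begin{equation}\label{eq:ident}
f(\cdot,\theta)=f(\cdot,\theta^*)\text{ on a nonempty open set}\quad\Longleftrightarrow\quad\theta\in G\theta^* .
\end{equation}
Indeed, the equality extends to $\R^d$ by analyticity. If $\theta$ were not regular, we could delete or merge hidden nodes without changing the function. No layer could become empty, because the function is nonconstant. We would end with a smaller regular network, contrary to identifiability.

\subsection{Error-feedback learning law and excitation of the stream}

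The learner observes $x(t)$ in a compact set $X\subset\R^d$, which contains an open ball $X_0$. For a target $\theta^*(t)$ and measurement noise $\nu(t)$, the prediction error is
\[
e=f(x,\theta^*)+\nu-f(x,\theta).
\]
Let $\J=\partial f/\partial\theta=(\J_w,I_m)$. Layer $i$ has an arbitrary constant gain $\lambda_i>0$. These gains form the diagonal matrix $\Lambda=\diag(\Lambda_w,\lambda I_m)$, where $\lambda=\lambda_{L+1}$. The law of \cite{Shen} is
\begin{equation}\label{eq:old}
\dot\theta+\K\theta=\Lambda\J^Te ,
\end{equation}
with a leakage matrix $\K$, which we take to be diagonal and nonnegative.

We keep the weights bounded by a safeguard in the spirit of switching leakage \cite{IT} and error-dependent leakage \cite{NA}. Fix a radius $M>0$ and a smooth $\chi:\R^p\to[0,1]$ that equals $1$ for $|w|\le M$ and is positive exactly for $|w|<2M$. Our law is
\begin{equation}\label{eq:law}
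\dot\theta+\K\theta=\Phi:=\begin{pmatrix}\chi(w)\Lambda_w\J_w^Te-\gamma w\\ \lambda e\end{pmatrix},
\qquad \gamma=\kappa\,(1-\chi(w))\,\frac{|e|^2}{1+|e|^2}.
\end{equation}
The constant $\kappa>0$ is chosen so that
\begin{equation}\label{eq:kappa}
\kappa\,|\J_w w|\le\lambda\qquad\text{for }x\in X,\ |w|\le 2M .
\end{equation}
For $|w|\le M$, Eqn~\eqref{eq:law} is exactly Eqn~\eqref{eq:old}. We write $M=\infty$ for the law without safeguard, in which $\chi\equiv1$ and $\gamma\equiv0$.

The update is computed by ordinary backpropagation. Put $D_i=\diag\bigl(1-(y_j^{[i]})^2\bigr)_j$, $e^{[L+1]}=e$ and $e^{[i]}=D_i(W^{[i+1]})^Te^{[i+1]}$. Let $S_l^{[i]}$ be the part of row $l$ of $S$ that multiplies $W^{[i]}$, arranged in the shape of $W^{[i]}$. For $\K=0$,
\begin{equation}\label{eq:layer}
\dot W^{[i]}=\chi\lambda_i\Bigl(e^{[i]}(y^{[i-1]})^T+\sum_{l=1}^m e_lS_l^{[i]}\Bigr)-\gamma W^{[i]} .
\end{equation}

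The analysis uses four conditions.
\begin{itemize}
\item[\textbf{C1.}] \emph{Architecture.} The widths satisfy $n_0,n_1,\dots,n_L\ge m+3$.
\item[\textbf{C2.}] \emph{Target.} The target is \emph{admissible}: it is regular, $|w^*|<M$, and $\partial f(x,\theta^*)/\partial x$ has rank $m$ at some $x$.
\item[\textbf{C3.}] \emph{Offset.} No entry of $S$ is zero. For $i\le L$ and $0\ne q\in\Q^{n_i}$, the $m$ vectors $(S_l^{[i]})^Tq$ are linearly independent.
\item[\textbf{C4.}] \emph{Stream.} The input is progressively measurable for a filtration $(\mathcal F_t)$. For every piecewise constant $u:[0,T]\to X_0$ and every $\eta>0$ there is $\beta>0$ such that
\[
\mathbb P\Bigl(\int_0^T|x(t+s)-u(s)|\,ds<\eta\ \Big|\ \mathcal F_t\Bigr)\ge\beta\quad\text{almost surely, for all }t\ge0 .
\]
\end{itemize}
Under \textbf{C1}, almost every parameter with $|w^*|<M$ is admissible. Almost every $S$ satisfies \textbf{C3}, and so does any nonzero multiple of it, however small. One choice of $S$ serves all targets. Condition \textbf{C4} requires neither stationarity nor independence. It holds, for example, if independent samples from a distribution on $X$ whose support contains $X_0$ are held between the ticks of a Poisson clock. With a fixed positive probability the clock then ticks only just after time $t$ and just after the switching times of $u$, and the samples fall close to the values of $u$.

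\section{Global Stability Proof}\label{sec:proof}

\subsection{From the zero-error manifold to global convergence}

\subsubsection*{Three obstacles to global convergence}

\head{Constant Leakage.} For $\delta\theta=\theta^*-\theta$ and a fixed target, Eqn~\eqref{eq:old} gives
\[
\delta\dot\theta=-\K\,\delta\theta-\Lambda\J^Te+\K\theta^* .
\]
The last term is missing from the state equation in \cite{Shen}. Take the model $\tanh(\theta x)$ with $x\equiv1$, $\theta^*=1$, unit gain and leakage $k>0$. The activation is strictly increasing, the Jacobian is positive and the regressor is persistently exciting. Yet $\dot\theta=-k$ at $\theta=1$, so no solution converges to $\theta^*$. A correct theorem must allow an error that depends on $\K$.

\head{Excitation of the Regressors.} Let $\K=0$, assume \textbf{C1}, and let the input cycle through $N=1+\max_{i\le L}n_i$ points. At a regular target the components of $(y^{[i]},1)$ are linearly independent functions, by the full rank property. For generic points, all these regressors are therefore persistently exciting. However, the outputs at these points give only $mN<p+m$ equations. Near almost every target they have constant rank, and so define a manifold of equilibria of positive dimension. Excitation of the regressors alone is thus insufficient, and we use the stronger condition \textbf{C4}.

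\head{Invariant Subnetworks.} If $S=0$, then $\J_w=0$ at $w=0$, and no input moves the learner off the set $\{w=0\}$. Further invariant sets are studied in \cite{Chen}. Convergence from every initial condition requires breaking this symmetry, which is the purpose of \textbf{C3}.

\medskip
We now assume \textbf{C1} and \textbf{C2}. Until the last part of the proof we study the \emph{nominal} system, in which $\K=0$, $\nu=0$ and $\theta^*$ is fixed. Write $f^*=f(\cdot,\theta^*)$. Both $e$ and $\Phi$ are then smooth functions of $(x,\theta)$.

\subsubsection*{Algebraic independence of the layered signals}

\head{The Ax--Schanuel Inequality.} A \emph{patch} is the image $Z\subset\R^d$ of an open ball under a real-analytic embedding. The analytic functions on $Z$ form an integral domain, and all fields below lie in its field of fractions. Ax's theorem \cite[Theorem 3]{Ax}, applied with the coordinate derivations of $Z$, states the following. If $u_1,\dots,u_r$ are analytic on $Z$ and linearly independent over $\Q$ modulo constants, then
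\[
\trdeg_\R\R(u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)\ge r+\operatorname{rank}(du_1,\dots,du_r),
\]
where the rank is taken at a generic point. Append to the $u_j$ a minimal set of coordinates of $x$ that raises the rank to $\dim Z$. The enlarged family is still independent over $\Q$ modulo constants. Applying the theorem to it and discarding the exponentials of the appended coordinates gives
\begin{equation}\label{eq:ax}
\trdeg_\R\R(x,u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)\ge r+\dim Z .
\end{equation}

\head{Layer-wise Count of Relations.} Let $\Omega_1\subset\R^d$ be the $\Q$-span of the rows of the target's first weight matrix, and let $\Omega_i=\{0\}$ for $i\ge2$. Call $w$ \emph{$k$-independent up to layer $\ell$} if the vectors
\[
(W^{[i]})^Tq_1-\omega_1,\ \dots,\ (W^{[i]})^Tq_j-\omega_j
\]
are linearly independent over $\R$ whenever $1\le i\le\ell$, $j\le k$, the vectors $q_1,\dots,q_j\in\Q^{n_i}$ are linearly independent, and $\omega_1,\dots,\omega_j\in\Omega_i$. If no layer is named, then $\ell=L$.

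Fix a patch $Z$ of codimension $\sigma$ and restrict all signals to $Z$. Let $\F_{-1}$ be the field generated over $\R$ by the hidden activations of the target. Let $U_0$ be the $\Q$-span of the real constants and the hidden pre-activations of the target. Set
\[
\F_i=\F_{i-1}(y^{[i]})\quad(0\le i\le L),\qquad
U_i=U_{i-1}+\operatorname{span}_\Q\{z^{[i]}_j\}_j\quad(1\le i\le L).
\]
Then $U_i\subset\F_{i-1}$ for $i\ge1$. Since $\exp 2z=(1+\tanh z)/(1-\tanh z)$, the exponential of an element of $U_i$ is algebraic over $\F_i$, and even over $\F_{-1}$ when $i=0$. Put $k_0=0$ and define
\begin{align*}
k_i&=\dim_\Q\{q\in\Q^{n_i}:q^Tz^{[i]}\in U_{i-1}\}&&(1\le i\le L),\\
\tau_i&=n_i-k_i-\trdeg(\F_i/\F_{i-1})&&(0\le i\le L),\\
\tau_{-1}&=\dim_\Q(U_0/\R)-\trdeg_\R\F_{-1}.
\end{align*}
A node whose pre-activation is a rational combination of earlier ones and constants does not raise the transcendence degree. Hence every $\tau_i$ is nonnegative. Applying Eqn~\eqref{eq:ax} to a basis of $U_L/\R$ yields
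\begin{equation}\label{eq:budget}
\tau_{-1}+\tau_0+\dots+\tau_L=d+\dim_\Q(U_L/\R)-\trdeg_\R\F_L\le\sigma .
\end{equation}

Next consider the real vector spaces $\Xi_i=\{\xi\in\R^{n_i}:\xi^Ty^{[i]}\in\F_{i-1}\}$. The field $\F_i$ is generated over $\F_{i-1}$ by $n_i-\dim\Xi_i$ linear forms in $y^{[i]}$, so $\dim\Xi_i\le k_i+\tau_i$. Moreover,
\[
q^Tz^{[i]}\in U_{i-1}\quad\Longrightarrow\quad (W^{[i]})^Tq-\omega\in\Xi_{i-1}\ \text{ for some }\omega\in\Omega_i .
\]
For $i\ge2$ this holds because $U_{i-1}\subset\F_{i-2}$. For $i=1$ it holds because each element of $U_0$ is the sum of some $\omega^Tx$, $\omega\in\Omega_1$, and an element of $\F_{-1}$.

Suppose that $w$ is $(\sigma+1)$-independent up to layer $\ell$. If $1\le i\le\ell$ and $\dim\Xi_{i-1}\le\sigma$, then $k_i\le\dim\Xi_{i-1}$, since otherwise the implication would place $\dim\Xi_{i-1}+1$ independent vectors in $\Xi_{i-1}$. Induction on $i$ and Eqn~\eqref{eq:budget} now give
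\begin{equation}\label{eq:count}
\dim\Xi_i\le k_i+\tau_i\le\tau_0+\dots+\tau_i\le\sigma\qquad(0\le i\le\ell).
\end{equation}

\head{P1: Independence on the Input Ball.} \emph{If $w$ is $1$-independent up to layer $\ell\ge0$, the components of $f^*,x,y^{[1]},\dots,y^{[\ell]}$ are algebraically independent functions on $X_0$. If $\ell=L$, the same holds with $e$ in place of $f^*$.}

\begin{proof}
Take $Z=X_0$, so that $\sigma=0$. By Eqn~\eqref{eq:count}, $x,y^{[1]},\dots,y^{[\ell]}$ are algebraically independent over $\F_{-1}$. The components of $f^*$ lie in $\F_{-1}$. They are algebraically independent over $\R$, since a relation would extend to $\R^d$ and $f^*(\R^d)$ has interior points by \textbf{C2}. Finally, $e-f^*$ is affine in $y^{[L]}$.
\end{proof}

The next property is the central step. It says that the learner's signals remain independent on the set where its prediction is exact.

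\head{P2: Independence on the Zero Set of the Error.} \emph{Let $w$ be $(m+1)$-independent, and let every $m\times(n_L-2)$ submatrix of $A$ have rank $m$. If $e$ vanishes on a patch $Z$ of codimension $m$, then the components of $x,y^{[1]},\dots,y^{[L]}$ are algebraically independent functions on $Z$.}

\begin{proof}
On $Z$ we have $Ay^{[L]}=f^*-b-Sw$, whose components lie in $\F_{-1}$. Thus $\Xi_L$ contains the row space of $A$, and Eqn~\eqref{eq:count} forces $k_L+\tau_L=m$. Let the columns of the real matrix $B$ form a basis of $\ker A$, and let $A^+$ be a right inverse of $A$. Write
\begin{equation}\label{eq:split}
y^{[L]}=A^+(f^*-b-Sw)+Bs .
\end{equation}
The $n_L-m$ components of $s$ generate $\F_L$ over $\F_{L-1}$. This extension has transcendence degree $n_L-m$, so they are algebraically independent over $\F_{L-1}$.

We claim that $k_L=0$. Otherwise $q^Tz^{[L]}\in U_{L-1}$ for a nonzero integer vector $q$, and
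\[
\prod_j\Bigl(\frac{1+y_j^{[L]}}{1-y_j^{[L]}}\Bigr)^{q_j}=\exp\bigl(2q^Tz^{[L]}\bigr)
\]
is algebraic over $\F_{L-1}$. It lies in the purely transcendental extension $\F_{L-1}(s)$, and hence in $\F_{L-1}$. By hypothesis, no nonzero vector in the row space of $A$ is supported on two coordinates. Equivalently, any two rows of $B$ are linearly independent. The $2n_L$ elements $1\pm y_j^{[L]}$ are therefore pairwise non-proportional polynomials of degree one in $\F_{L-1}[s]$. Unique factorization gives $q=0$, which proves the claim.

It follows that $\tau_L=m$. By Eqns~\eqref{eq:budget} and \eqref{eq:count}, all other $\tau_i$ and all $k_i$ vanish. Hence $x,y^{[1]},\dots,y^{[L-1]},s$ are algebraically independent over $\F_{-1}$. In Eqn~\eqref{eq:split}, $y^{[L]}$ is an invertible real affine function of $(f^*,s)$. It remains to show that the components of $f^*$ are algebraically independent on $Z$.

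List the hidden nodes of the target layer by layer, with signals $z_j^*$ and $y_j^*$. Call $j$ \emph{old} if, on $Z$, the function $z_j^*$ is a rational combination of earlier pre-activations plus a constant. Otherwise call it \emph{new}. There are $\dim_\Q(U_0/\R)$ new indices, and only these can raise the transcendence degree. Since $\tau_{-1}=\tau_0=0$, the coordinates $x$ are algebraically independent on $Z$, and each new $y_j^*$ is transcendental on $Z$ over $x$ and the earlier activations.

Let $\mathcal A_j=\R[x,y_1^*,\dots,y_j^*]$, viewed as a ring of functions on $\R^d$. We show by induction that restriction to $Z$ is injective on $\mathcal A_j$. The case $j=0$ and the step for new $j$ follow from the preceding paragraph. If $j$ is old, the linear relation that it satisfies on $Z$ belongs to $\mathcal A_{j-1}$, so it holds on $\R^d$. Then $y_j^*$ is algebraic over $\mathcal A_{j-1}$. Every nonzero element of $\mathcal A_j$ therefore divides a nonzero element of $\mathcal A_{j-1}$, namely the constant term of an equation of least degree. It cannot vanish on $Z$, and the induction is complete. A polynomial relation among the components of $f^*$ on $Z$ would thus hold on $\R^d$, contrary to \textbf{C2}.
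\end{proof}

\head{P3: Polynomial Form of the Sensitivities.} \emph{For $v\in\R^{p+m}$ there is a polynomial map $h_v$ with $\J v=h_v(x,y^{[1]},\dots,y^{[L]})$. If $v\ne0$ and no column of $W^{[2]},\dots,W^{[L+1]}$ vanishes, then $h_v$ is not the zero polynomial.}

\begin{proof}
Let $V^{[i]}$ and $v^{[i]}$ be the weight and bias parts of $v$ in layer $i$. Define
\[
g^{[1]}=V^{[1]}x+v^{[1]},\qquad g^{[i+1]}=V^{[i+1]}y^{[i]}+v^{[i+1]}+W^{[i+1]}D_i\,g^{[i]},\qquad h_v=g^{[L+1]}+Sv_w .
\]
The chain rule gives $\J v=h_v$, and $g^{[i]}$ does not involve $y^{[i]}$. Suppose that $g^{[i+1]}$ is a constant polynomial. Its coefficient of $(y_j^{[i]})^2$ is $-g_j^{[i]}$ times column $j$ of $W^{[i+1]}$, so $g^{[i]}=0$. Its terms linear in $y^{[i]}$ give $V^{[i+1]}=0$. If $h_v=0$, descending through the layers yields $v_w=0$, and then $v^{[L+1]}=0$.
\end{proof}

\subsubsection*{Controllability of the internal zero dynamics}

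Fix $x_0\in X_0$ and set
\[
\mathcal D=\{\theta:|w|<2M\},\qquad \mathcal M=\{\theta\in\mathcal D:e(x_0,\theta)=0\}.
\]
The zero-error manifold $\mathcal M$ is a smooth graph over $w$, because $b$ enters $f$ additively. Learning stops on $\mathcal M$ while the input stays at $x_0$. We show that other inputs can move the learner between its points.

Call a closed set \emph{invariant} if the forward flow of $\Phi(x,\cdot)$ preserves it for every $x\in X_0$. Call $\theta$ \emph{steerable} if for every $\zeta\ne0$ there is $x\in X_0$ with $\zeta^T\Phi(x,\theta)>0$. The steerable points form an open set $\mathcal O$, by compactness of the unit sphere. From Eqn~\eqref{eq:law},
\begin{equation}\label{eq:pair}
\zeta^T\Phi=h_v^Te-\gamma\,\zeta_w^Tw,\qquad v=(\chi\Lambda_w\zeta_w,\lambda\zeta_b),
\end{equation}
and on $\mathcal D$ the map $\zeta\mapsto v$ is invertible.

\head{The Exceptional Set.} Call $w$ \emph{free} if
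\begin{itemize}
\item[(a)] it is $(m+1)$-independent;
\item[(b)] every $m\times(n_L-2)$ submatrix of $A$ has rank $m$;
\item[(c)] no column of $W^{[2]},\dots,W^{[L]}$ vanishes;
\item[(d)] $\partial e/\partial x$ has rank $m$ at $x_0$.
\end{itemize}
The set $\mathcal N$ of non-free $w$ lies in a countable union of submanifolds of codimension at least two. To see this, recall that the rank-deficient $j\times n$ matrices, $j\le n$, form a finite union of submanifolds of codimension at least $n-j+1$. In (a) there are countably many choices of the vectors $q$ and $\omega$, and each defines a surjective affine function of $W^{[i]}$. Together with \textbf{C1}, this settles (a), (b) and (c).

For (d), replace each coordinate block $b^{[i]}$, $i\le L$, by $z^{[i]}(x_0)$. This is a diffeomorphism, after which the invertible matrices $D_i$ at $x_0$ do not depend on the weight matrices. Put $H_{L+1}=A$ and $H_i=H_{i+1}D_iW^{[i]}$, so that $\partial e/\partial x=\partial f^*/\partial x-H_1$ at $x_0$. The matrix $A$ has rank $m$ outside codimension two. Wherever $H_{i+1}$ has rank $m$, varying $W^{[i]}$ shows that $w\mapsto H_i$ is a submersion. By descending induction, $H_L,\dots,H_2$ and finally $\partial e/\partial x$ have rank $m$ outside codimension two.

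\head{P4: Reversible Updates.} \emph{If $\theta\in\mathcal M$, $w$ is free, and the first row of $A$ has no zero entry, then $\theta$ is steerable.}

\begin{proof}
By (d), the zeros of $e(\cdot,\theta)$ near $x_0$ form a patch $Z\subset X_0$ of codimension $m$ on which $\partial e/\partial x$ is surjective. Let $\zeta\ne0$ and take $v$ from Eqn~\eqref{eq:pair}. By \textbf{P2} and \textbf{P3}, there is $x_1\in Z$ with $h=\J(x_1,\theta)v\ne0$. Choose $\xi\in\R^d$ with $(\partial e/\partial x)(x_1)\,\xi=h$. At $x_1+s\xi$ we have $e=sh+O(s^2)$ and $\gamma=O(s^2)$. Hence $\zeta^T\Phi=s|h|^2+O(s^2)$, which is positive for small $s>0$.
\end{proof}

\head{P5: Passage to the Target.} \emph{An invariant set $\mathcal R$ that contains a nonempty relatively open subset of $\mathcal M$ meets $G\theta^*$.}

\begin{proof}
We first use a standard nearest-point argument to show that $\mathcal R\cap\mathcal O$ is open. Let $\theta\in\mathcal R\cap\mathcal O$, and suppose that some $\theta'\notin\mathcal R$ is so close to $\theta$ that a nearest point $\theta''$ of $\mathcal R$ to $\theta'$ lies in $\mathcal O$. Choose $x$ with $(\theta'-\theta'')^T\Phi(x,\theta'')>0$. The flow from $\theta''$ stays in $\mathcal R$ and comes closer to $\theta'$, a contradiction. Thus $\mathcal R$ contains every connected component of $\mathcal O$ that it meets.

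By hypothesis, $\mathcal R$ contains a point $(w_0,b_0)$ to which \textbf{P4} applies. Let $\mathcal C$ be the open convex set of $w$ with $|w|<2M$ for which the first row of $A$ has the same strict signs as at $w_0$. Take any $w_1\in\mathcal C\setminus\mathcal N$. The lines joining $w_0$ or $w_1$ to points of $\mathcal N$ cover a null set, because $\mathcal N$ has codimension at least two. For almost every $w_2\in\mathcal C$, the broken line from $w_0$ through $w_2$ to $w_1$ therefore avoids $\mathcal N$. Its lift to $\mathcal M$ lies in $\mathcal O$ by \textbf{P4}, and hence in $\mathcal R$.

Since $\mathcal R$ is closed, it contains every point of $\mathcal M$ above the closure of $\mathcal C$. Sign changes in the last hidden layer bring $w^*$ into this closure, and $G\theta^*\subset\mathcal M$.
\end{proof}

\head{P6: Arrival on the Manifold.} \emph{Under the constant input $x_0$, the solution from each $\theta\in\mathcal D$ converges to a point $\pi(\theta)\in\mathcal M$. The map $\pi:\mathcal D\to\mathcal M$ is open.}

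\begin{proof}
The error at $x_0$ satisfies
\[
\dot e=-\bigl(\lambda I+\chi\J_w\Lambda_w\J_w^T\bigr)e+\gamma\J_ww .
\]
Since $\gamma\le\kappa|e|/2$, Eqn~\eqref{eq:kappa} gives $|e(t)|\le\exp(-\lambda t/2)|e(0)|$ while the solution is in $\mathcal D$. Solutions from a compact subset of $\mathcal D$ stay in a compact subset of $\mathcal D$. For $M<\infty$, the quantity $a=4M^2-|w|^2$ satisfies $\chi\le Ca$, so $\dot a\ge-C|e|a$ and $a$ stays bounded away from zero. For $M=\infty$,
\[
-|e|\,\frac{d|e|}{dt}=\dot\theta^T\Lambda^{-1}\dot\theta\ge c\,|\dot\theta|\,|\dot b|=c\lambda\,|\dot\theta|\,|e| ,
\]
so the trajectory has length at most $C|e(0)|$. In both cases $|\dot\theta|\le C|e|$, and the limit exists locally uniformly.

Use $(w,e)$ as coordinates. The vector field is smooth and vanishes at $e=0$. A solution $(\xi_w,\xi_e)$ of the variational equation therefore obeys
\[
|\dot\xi_w|\le C|\xi_e|+C|e||\xi_w|,\qquad
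\frac{d}{dt}|\xi_e|\le-\lambda|\xi_e|+C|e|\bigl(|\xi_w|+|\xi_e|\bigr).
\]
As $|e|$ is integrable, Gronwall's inequality bounds $|\xi_w|+(C/\lambda)|\xi_e|$. Then $\xi_e$ decays exponentially and $\xi_w$ converges, locally uniformly in the initial point. Hence $\pi$ is continuously differentiable. It is the identity on $\mathcal M$, so it is a submersion near $\mathcal M$. Finally, $\pi=\pi\circ\phi_t$ for the flow $\phi_t$, which is a local diffeomorphism. Taking $t$ large shows that $\pi$ is a submersion everywhere.
\end{proof}

\subsubsection*{Escape from degenerate configurations}

Call $\theta\in\mathcal D$ \emph{nondegenerate} if $w$ is $1$-independent and no column of $W^{[2]},\dots,W^{[L+1]}$ vanishes. The other points of $\mathcal D$ lie in countably many proper affine subspaces.

\head{P7: Nondegenerate Starting Points.} \emph{An invariant set $\mathcal R$ that contains a nondegenerate point $\theta$ meets $G\theta^*$.}

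\begin{proof}
Suppose that $\zeta^T\Phi(x,\theta)=0$ for all $x\in X_0$. By \textbf{P1}, the right side of Eqn~\eqref{eq:pair} vanishes as a rational function of the independent variables $e,x,y^{[1]},\dots,y^{[L]}$. Its part of first order in $e$ gives $h_v=0$, so $\zeta=0$ by \textbf{P3}. Thus there are inputs $x_1,\dots,x_{p+m}\in X_0$ for which the vectors $\Phi(x_j,\theta)$ form a basis.

Apply these inputs in turn for times $t_1,\dots,t_{p+m}$. The end point is a local diffeomorphism of these times near zero. Small positive times therefore fill an open subset of $\mathcal R\cap\mathcal D$. Its image under $\pi$ lies in $\mathcal R$ and is open in $\mathcal M$ by \textbf{P6}. Now apply \textbf{P5}.
\end{proof}

\head{P8: Absence of Traps.} \emph{If \textbf{C3} holds and $M<\infty$, every nonempty compact invariant set $\mathcal R$ meets $G\theta^*$.}

\begin{proof}
Suppose not. By Eqn~\eqref{eq:ident}, $e(\cdot,\theta)$ is not identically zero on $X_0$ for any $\theta\in\mathcal R$. Outside $\mathcal D$ we have $\dot w=-\gamma w$, with $\gamma>0$ for some input. A point of $\mathcal R$ that minimizes $|w|$ therefore lies in $\mathcal D$. Thus $\mathcal R'=\mathcal R\cap\mathcal D$ is nonempty and locally compact, and Baire's theorem applies to it. We show that each affine subspace $\mathcal P$ of degenerate parameters is nowhere dense in $\mathcal R'$. Then $\mathcal R'$ contains a nondegenerate point, contradicting \textbf{P7}. We use the following consequence of invariance: at a relative interior point $\theta$ of $\mathcal R'\cap\mathcal P$ in $\mathcal R'$, every $\Phi(x,\theta)$, $x\in X_0$, is tangent to $\mathcal P$.

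First let $\mathcal P=\{(W^{[i]})^Tq=\omega\}$, where $i\le L$, $0\ne q\in\Q^{n_i}$ and $\omega\in\Omega_i$. We argue by induction on $i$. If the relative interior is nonempty, the induction hypothesis and Baire's theorem give a point $\theta$ in it that is $1$-independent up to layer $i-1$. Let $\Sigma$ be the matrix with columns $(S_l^{[i]})^Tq$. By Eqn~\eqref{eq:layer}, tangency means
\[
\chi\lambda_i\bigl((q^Te^{[i]})\,y^{[i-1]}+\Sigma e\bigr)=\gamma\omega\qquad\text{for all }x\in X_0 .
\]
By \textbf{C1} there is $\xi\ne0$ orthogonal to $\omega$ and to the columns of $\Sigma$. Then $(q^Te^{[i]})(\xi^Ty^{[i-1]})\equiv0$. The second factor is a nonzero analytic function by \textbf{P1}, so $q^Te^{[i]}\equiv0$. Since $\Sigma$ has a left inverse by \textbf{C3},
\[
e=(1-\chi(w))\,\frac{|e|^2}{1+|e|^2}\,\xi_0
\]
for a vector $\xi_0$ that does not depend on $x$. This equation has finitely many solutions $e$, so $e$ is constant on $X_0$. Eqn~\eqref{eq:ident} gives $(w,b+e)\in G\theta^*$. Hence $|w|=|w^*|<M$ and $\chi(w)=1$, so that $e\equiv0$, a contradiction.

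Now let $\mathcal P$ be the subspace on which column $j$ of $W^{[i]}$ vanishes, where $2\le i\le L+1$. If the relative interior is nonempty, it contains a $1$-independent point, by the first case. There, tangency means
\[
e^{[i]}\,y_j^{[i-1]}+\sum_l e_l\,(S_l^{[i]})_{\cdot j}\equiv0 .
\]
By \textbf{P1} this is a polynomial identity in the independent variables $e,y^{[1]},\dots,y^{[L]}$. Setting $y_j^{[i-1]}=0$ shows that column $j$ of every $S_l^{[i]}$ vanishes, contrary to \textbf{C3}.
\end{proof}

\head{Boundedness.} Let $M<\infty$, and allow leakage, bounded noise and a bounded moving target. In Eqn~\eqref{eq:law}, $|w|$ does not increase while $|w|\ge2M$. Also $e=a-b$, where $a=f(x,\theta^*)+\nu-Ay^{[L]}-Sw$ is bounded when $w$ is. Hence
\begin{equation}\label{eq:box}
\mathcal B=\{|w|\le M_1,\ |b|\le M_2\}
\end{equation}
is preserved under every input with values in $X$, provided that $M_1>2M$ and $M_2$ bounds $|a|$ for $|w|\le M_1$. Every bounded set lies in such a set $\mathcal B$.

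The closure of the set reachable from a given point by piecewise constant inputs in $X_0$ is invariant, by continuity of the flows. It is compact when $M<\infty$. Properties \textbf{P7} and \textbf{P8} therefore prove the first theorem.

\begin{theorem*}[\textbf{Global Steering by the Input}]
Assume \textbf{C1} and \textbf{C2}, and consider the nominal system in either of the following cases.
\begin{itemize}
\item[(i)] The offset $S$ and the radius $M\le\infty$ are arbitrary, and $\theta(0)$ is nondegenerate. This includes almost every initial point for the standard network under unmodified backpropagation.
\item[(ii)] Condition \textbf{C3} holds, $M<\infty$, and $\theta(0)$ is arbitrary.
\end{itemize}
Then for every $\delta>0$ some piecewise constant input with values in $X_0$ brings $\theta$ within distance $\delta$ of $G\theta^*$ in finite time.
\end{theorem*}

\subsubsection*{Overall learning stability}

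It remains to pass from chosen inputs to a random stream. We follow a familiar pattern, combining accessibility, as in the theory of randomly switched flows \cite{BLMZ}, with contraction near a point where the noise vanishes, as in \cite{Woj}. Assume \textbf{C1}, \textbf{C3}, \textbf{C4} and $M<\infty$. Fix a compact set $\mathcal T$ of admissible targets, and choose $\mathcal B$ in Eqn~\eqref{eq:box} for these targets and for $|\nu|\le1$. Define
\begin{equation}\label{eq:rho}
\|v\|^2=v^T\Lambda^{-1}v,\qquad \rho=\min_{g\in G}\|\theta-g\theta^*\| .
\end{equation}
Positive constants $C,c$ may change from line to line, and are uniform over $\mathcal B\times\mathcal T$. Since $\Phi(x,g\theta^*)=0$ for all $x$, along nominal solutions $\rho$ grows at most by a fixed factor in unit time.

\head{Local Contraction.} By the full rank property and analyticity, for each $\vartheta\in G\mathcal T$ there are finitely many $x_j\in X_0$ with $\sum_j\J(x_j,\vartheta)^T\J(x_j,\vartheta)\succ0$. By compactness, one finite set serves all $\vartheta$. Apply \textbf{C4} to an input that visits these points during $[0,1]$. We obtain $\alpha,\beta_0>0$ such that, given $\mathcal F_t$, the event
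\begin{equation}\label{eq:pe}
\int_0^1\J(x(t+s),\vartheta)^T\J(x(t+s),\vartheta)\,ds\succeq\alpha I\quad\text{for all }\vartheta\in G\mathcal T
\end{equation}
has probability at least $\beta_0$.

Consider a nominal solution with an $\mathcal F_t$-measurable state in $\mathcal B$ at time $t$. Let $\vartheta$ be a nearest point of $G\theta^*$ and put $\Delta(s)=\theta(t+s)-\vartheta$. With $\J$ evaluated at $(x(t+s),\vartheta)$, Taylor's formula gives $\dot\Delta=-\Lambda\J^T\J\Delta+O(\rho(t)^2)$ on $[0,1]$. Setting $Q=\int_0^1|\J\Delta|^2ds$, we obtain
\[
\rho(t+1)^2\le\rho(t)^2-2Q+C\rho(t)^3,\qquad |\Delta(s)-\Delta(0)|\le C\sqrt Q+C\rho(t)^2 .
\]
On the event in Eqn~\eqref{eq:pe}, the second bound implies
\[
\sqrt\alpha\,|\Delta(0)|\le\Bigl(\int_0^1|\J\Delta(0)|^2ds\Bigr)^{1/2}\le C\sqrt Q+C\rho(t)^2 .
\]
On this event $Q\ge c\rho(t)^2$ when $\rho(t)$ is small, while $Q\ge0$ always. Hence there are $\delta>0$ and $c_0\in(0,1)$ such that
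\begin{equation}\label{eq:local}
\E[\rho(t+1)^2\mid\mathcal F_t]\le(1-c_0)\rho(t)^2\qquad\text{whenever }\rho(t)\le\delta .
\end{equation}

\head{Global Lyapunov Energy.} Define the truncated energy
\[
\mathcal L=\min\{\rho^2,\delta^2\}.
\]
For every state in $\mathcal B$ we have $\E[\mathcal L(t+1)\mid\mathcal F_t]\le\mathcal L(t)$. This follows from Eqn~\eqref{eq:local} if $\rho(t)\le\delta$, and from $\mathcal L\le\delta^2$ otherwise.

For each $(\theta,\theta^*)\in\mathcal B\times\mathcal T$, the steering theorem supplies an input $u$ on some $[0,T]$ that achieves $\rho(T)<\delta/2$. We may take $T$ to be a positive integer, by steering closer and then extending $u$ for at most one time unit. By Gronwall's inequality, $\rho(T)<\delta/2$ persists for all nearby pairs $(\theta,\theta^*)$ and all $X$-valued inputs close to $u$ in $L^1$. Finitely many of these neighborhoods cover $\mathcal B\times\mathcal T$. Let $N$ be the largest of their times, and let $\beta_1$ be the smallest of their probabilities in \textbf{C4}.

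If $\rho(t)>\delta$, the conditional expectation of $\mathcal L$ after the corresponding time $T$ is at most $(1-3\beta_1/4)\mathcal L(t)$. If $\rho(t)\le\delta$, Eqn~\eqref{eq:local} applies. The remaining unit steps do not increase the expectation. Thus, for some $r<1$ and all states in $\mathcal B$,
\begin{equation}\label{eq:global}
\E[\mathcal L(t+N)\mid\mathcal F_t]\le r^2\mathcal L(t).
\end{equation}

\head{Leakage, Noise and Drift.} Now let $0\preceq\K\preceq\varepsilon I$ and $|\nu|\le\varepsilon$, and let $\theta^*(t)$ be an $\varepsilon$-Lipschitz path in $\mathcal T$, where $\varepsilon\le1$. Measure $\rho(t)$ from $\theta^*(t)$. On $[kN,(k+1)N]$, compare the solution with the nominal one that has the same initial state, the same input and the frozen target $\theta^*(kN)$. Both stay in $\mathcal B$, where their vector fields differ by at most $C\varepsilon$. The solutions therefore differ by at most $C\varepsilon$.

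The function $\sqrt{\mathcal L}$ is Lipschitz in $(\theta,\theta^*)$. By Eqn~\eqref{eq:global} and Minkowski's inequality, $a_k=(\E\,\mathcal L(kN))^{1/2}$ satisfies $a_{k+1}\le ra_k+C\varepsilon$. Hence
\[
a_k\le r^k\rho(0)+\frac{C\varepsilon}{1-r}.
\]
We have $\rho\le C\sqrt{\mathcal L}$ on $\mathcal B\times\mathcal T$, and $\rho(t)\le C(\rho(kN)+\varepsilon)$ on the $k$th interval. This gives Eqn~\eqref{eq:main} below. For $\varepsilon=0$, the supremum in Eqn~\eqref{eq:sup} is at most $C\sum_k\exp(ckN)\rho(kN)^2$, whose expectation is bounded by Eqn~\eqref{eq:main}. A continuous trajectory that approaches the finite set $G\theta^*$ converges to one of its points. This completes the proof of the main theorem.

\begin{theorem*}[\textbf{Global Exponential Stability of Online Learning}]
Consider the network in Eqn~\eqref{eq:net}, of any depth, under the law in Eqns~\eqref{eq:law} and \eqref{eq:kappa}, with $M<\infty$ and any positive layer gains. Assume \textbf{C1}, \textbf{C3} and \textbf{C4}. For every compact set $\mathcal T$ of admissible targets and every bounded set $\mathcal B_0\subset\R^{p+m}$, there are $C,c>0$ with the following property.

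Let $\theta(0)\in\mathcal B_0$ and $0\le\varepsilon\le1$. Let the leakage satisfy $0\preceq\K\preceq\varepsilon I$, let the noise be progressively measurable with $|\nu|\le\varepsilon$, and let $\theta^*(t)$ be a deterministic $\varepsilon$-Lipschitz path in $\mathcal T$. Then the distance $\rho(t)$ from $\theta(t)$ to $G\theta^*(t)$ satisfies
\begin{equation}\label{eq:main}
\bigl(\E\,\rho(t)^2\bigr)^{1/2}\le C\exp(-ct)\,\rho(0)+C\varepsilon\qquad(t\ge0).
\end{equation}
If $\varepsilon=0$, then moreover
\begin{equation}\label{eq:sup}
\E\,\sup_{t\ge0}\,\exp(ct)\,\rho(t)^2\le C\rho(0)^2 .
\end{equation}
In that case, from every initial point, $\theta(t)$ converges almost surely and exponentially fast to the target, up to permutations and sign changes of hidden nodes.
\end{theorem*}

The same bounds hold for $\max_{x\in X}|f(x,\theta)-f(x,\theta^*)|$, which is at most $C\rho$. The order $\varepsilon$ in Eqn~\eqref{eq:main} cannot be improved. A constant noise is indistinguishable from a shift of the target's output bias, and the learner converges to the shifted target.

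\head{Discrete Updates.} The argument extends to the nominal iteration $\theta_{k+1}=\theta_k+\eta\Phi(x_k,\theta_k)$, where the $x_k$ are independent samples from a distribution on $X$ whose support contains $X_0$. For small $\eta$ the set $\mathcal B$ is preserved. Indeed, a step from $|w|<2M$ has length $O(\eta)$, a step from $|w|\ge2M$ does not enlarge $|w|$, and $b$ is replaced by $(1-\eta\lambda)b+\eta\lambda a$. The matrix $\E\,\J^T\J$ is positive definite on $G\theta^*$, so Taylor's formula gives
\[
\E[\rho_{k+1}^2\mid\theta_k]\le\bigl(1-c\eta+C\eta\rho_k+C\eta^2\bigr)\rho_k^2 .
\]
For all small $\eta$, this is a contraction on a region $\rho\le\delta$ that does not depend on $\eta$. Take the finitely many steering inputs $u$ for this $\delta$. If $\eta$ is small and each of the next $\lfloor T/\eta\rfloor$ samples is close enough to the corresponding value of $u$, the error bound for Euler's method gives $\rho<3\delta/4$ at the end. This event has positive probability, uniformly over $\mathcal B$. Eqn~\eqref{eq:global} follows as before, with constants that depend on $\eta$.

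\begin{corollary*}[\textbf{Constant Step Size}]
Assume \textbf{C1}--\textbf{C3} and $M<\infty$. For every bounded set $\mathcal B_0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and each $\theta_0\in\mathcal B_0$, the distance from $\theta_k$ to $G\theta^*$ tends to zero geometrically, almost surely and in mean square.
\end{corollary*}

\section{Conclusion}

Three results have been proved. First, the hypotheses of \cite{Shen} do not give convergence to the target: constant leakage displaces the equilibrium, and excitation of the regressors can leave a continuum of equilibria. Second, the input alone can steer error-feedback learning in a deep tanh network to the target. This holds from almost every starting point for unmodified backpropagation, and from every starting point with the offset and the safeguard. Third, in the latter case a sufficiently varied random stream performs the steering by itself. The learning process then converges exponentially from every initial condition, and its error under leakage, noise and drift is proportional to their size. No sign or rank condition is imposed on the learner's Jacobian.

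The results have definite limits. They concern tanh activations and a target with the learner's architecture. Condition \textbf{C1} excludes the reconstruction setting $m=d$, and \textbf{C4} is stronger than classical persistency of excitation. The constants come from compactness and may be extremely poor, because leaving a spurious minimum can require a rare sequence of inputs. The theorem therefore establishes stability and makes no claim of efficient learning. Quantitative rates, other activations and removal of the safeguard remain open.

\end{document}
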